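# Parallel Quasi-Newton Methods of Optimal Deterministic Order for Most Block Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a uniformly convex function of $n$ variables with a Lipschitz continuous Hessian, when each round of parallel evaluations yields the gradient and $q<n$ Hessian-vector products. Byrd, Schnabel, and Shultz proved that their BFGS algorithm for this setting converges superlinearly. We give a rule for choosing the $q$ vectors under which, for $q\ge2$, that algorithm converges globally with r-order at least $\tau_m$, where $m=\lceil (n-1)/(q-1)\rceil$. Here $\tau_2=\sqrt3$, and for $m\ge3$, $\tau_m$ is the root in $(1,2)$ of $t^m(t-1)=2t-1$. If the step update is omitted, $m=\lceil n/q\rceil$ suffices. For exact products and a Wolfe line search, we bound the iteration at which this rate begins. We then prove that no deterministic method can guarantee an order above $\tau_m$ with $m=\lfloor n/(q+1)\rfloor+1$. The algorithm attains this limit for all but $O(\sqrt n)$ values of $q$. For methods that may use the problem constants, the limit is attained whenever $q+1$ divides neither $n+1$ nor $n+2$.

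## 1. Introduction

This paper is about how fast a parallel method can solve the problem

$$\min_{x\in\mathbf R^n} f(x) \tag{1.1}$$

when $f$ is uniformly convex, has a Lipschitz continuous Hessian, and is expensive to evaluate. We suppose that one round of concurrent evaluations gives $f$, its gradient, and the products of its Hessian with $q<n$ vectors chosen before the round. We say that $\{x_k\}$ has *r-order at least $t$* if $\|x_k-x_*\|\le C\exp(-bt^k)$ for some $b,C>0$.

Byrd, Schnabel, and Shultz [1988] proposed following each BFGS update along the step with a second update along the $q$ vectors. Their Theorems 3.1 and 3.2 give global q-superlinear convergence for exact products and any independent vectors. They left open whether the second update improves the convergence, and how the vectors should be chosen. For a method without the step update, Byrd, Schnabel, and Shultz [1987] had proved $m$-step quadratic convergence with $m=\lceil n/q\rceil$, which gives order $2^{1/m}$.

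Explicit local rates for greedy or random directions were later obtained by Rodomanov and Nesterov [2021], Lin, Ye, and Zhang [2022], and, with the step update included, Jin, Koppel, Rajawat, and Mokhtari [2022]. For blocks of $q$ directions, Liu, Chen, and Luo [2023] obtain the local rate $(1-q/n)^{k(k-1)/2}$. None of these bounds gives an r-order above one.

The best orders we know of come from the error recurrence $\varepsilon_{k+1}=O(\varepsilon_k\varepsilon_{k-m+1})$, whose order $\psi_m$ is the positive root of $t^{m-1}(t-1)=1$. Recurrences of this type arise when Hessian columns are renewed in rotation (see Polak [1974]), and for variable metric methods under an assumption on the iterates (Ritter [1980]). The closest recent work is that of Kumada, Marumo, and Takeda [2026]. They prove a global, explicit rate of order $\psi_n$ for a BFGS method that computes exact extreme generalized eigenpairs of the Hessian and its approximation at every iteration.

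We obtain the larger order $\tau_m$, and show that in most cases no deterministic method does better. The gain comes from the symmetry of the Hessian. Symmetry confines the largest part of the next error to a subspace that is known in advance, and we take the next products in that subspace.

Section 2 describes the algorithm. Section 3 proves its convergence and order, allowing for finite difference errors, and gives an explicit global bound for exact products. Section 4 proves the limit for deterministic methods and shows when it is attained. Section 5 lists what remains open. Exact arithmetic is assumed throughout.

## 2. Choosing the Directions in the Partial Hessian Method

### 2.1 The Algorithm

Let $1\le q\le n-1$ and $g_k=\nabla f(x_k)$. Algorithm 2.1 has two versions. Version A requires $q\ge2$ and sets $r=q-1$. It is Algorithm 3.1 of Byrd, Schnabel, and Shultz [1988], using their symmetrized form of the multiple update of Schnabel [1983], with a particular choice of directions. Version B omits the step update and sets $r=q$.

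---

**Algorithm 2.1 -- Partial Hessian BFGS Method with an Ordered Basis**

Given $x_0$, a symmetric positive definite $B_0$, and $Q_0=I$. At iteration $k$:

{ directions }

$d_k:=-B_k^{-1}g_k$

choose $U_{k+1}\in\mathbf R^{n\times q}$ with orthonormal columns, whose range contains the first $r$ columns of $Q_k$ and, in version A, also $d_k$

{ line search }

$x_{k+1}:=x_k+\lambda_kd_k$, evaluating $Z_{k+1}\approx\nabla^2f(x_{k+1})U_{k+1}$ along with $g_{k+1}$

$s_k:=x_{k+1}-x_k$, $\;y_k:=g_{k+1}-g_k$

{ step update; in version B, $\bar B:=B_k$ }

$$\bar B:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}$$

{ multiple update; $U,Z,K,S,T$ all carry the index $k+1$ }

$K:=Z^TU$, $\;S:=\tfrac12(K+K^T)$, $\;T:=I-UK^{-1}Z^T$

$$B_{k+1}:=\bar B-\bar BU(U^T\bar BU)^{-1}U^T\bar B+ZS^{-1}Z^T$$

{ new basis }

form the orthogonal matrix $Q_{k+1}$ by applying Gram-Schmidt to the columns of $[\,TQ_k,\ U\,]$ in order, discarding each column that lies in the span of its predecessors

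---

The matrix $T$ is a projection whose null space is the range of $U$, so the last step does yield $n$ vectors. Carrying a basis through the BFGS projections is related to the method of Powell [1987]. Conjugate finite difference directions were already considered by Byrd, Schnabel, and Shultz [1987].

In Section 3 we set

$$m=1+\left\lceil\frac{n-q}{r}\right\rceil=\begin{cases}\lceil (n-1)/(q-1)\rceil&\text{in version A,}\\ \lceil n/q\rceil&\text{in version B.}\end{cases}\tag{2.1}$$

### 2.2 The Orders $\tau_m$

Let $\tau_2=\sqrt3$, and for $m\ge3$ let $\tau_m>1$ solve $t^m(t-1)=2t-1$. The function $t^m(t-1)/(2t-1)$ increases in both $t>1$ and $m$. Hence this root is unique, decreases with $m$, and satisfies $\tau_m\le\tau_3<1.6$. Also $\tau_m>\psi_m$, because $\tau_m^{m-1}(\tau_m-1)>1$.

**Table 2.1 -- Comparison of Orders**

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $2^{1/m}$ | 1.414 | 1.260 | 1.189 | 1.149 | 1.072 |
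| $\psi_m$ | 1.618 | 1.466 | 1.380 | 1.325 | 1.197 |
| $\tau_m$ | 1.732 | 1.559 | 1.438 | 1.365 | 1.210 |

Our upper and lower bounds use the same two sequences. Given $m\ge2$ and $b>0$, put $\tau=\tau_m$, $a=\tau-\tau^{1-m}$, and, for all integers $k$,

$$R_k=\exp(-b\tau^k),\qquad \sigma_k=R_k^{\,a}.$$

**Lemma 2.1.** We have $1<a<\tau$ and

$$R_{k+1}=\sigma_kR_{k-m+1},\qquad R_k^2\le\sigma_{k+1},\tag{2.2}$$

with equality in the second relation if $m=2$. If $m\ge3$, then also

$$\sigma_{k+1}=\sigma_kR_{k-m+2},\qquad R_k^2/\sigma_k\le R_{k-1}.\tag{2.3}$$

**Proof.** The first relation is the definition of $a$. If $m=2$, then $a=2/\sqrt3$ and $a\tau=2$. If $m\ge3$, the equation for $\tau$ gives $a=\tau^2/(2\tau-1)\in(1,\tau)$ and $a(\tau-1)=\tau^{2-m}$. Next, $a\tau\le2$ because $t^3-4t+2<0$ on $[1,1.6]$. Finally, $a-1=(\tau-1)^2/(2\tau-1)\le(\tau-1)/\tau$, so $2-a\ge1/\tau$. □

## 3. Convergence Properties of the Method

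### 3.1 Global Convergence and Order

We suppose that no $g_k$ vanishes, and use the following assumptions.

**Assumptions 3.1.**

(1) $f$ is twice continuously differentiable, $\Omega=\{x:f(x)\le f(x_0)\}$ is convex, and $\mu_1I\preceq\nabla^2f\preceq\mu_2I$ on $\Omega$, with $\mu_1>0$. We write $x_*$ for the minimizer and $H=\nabla^2f(x_*)$.

(2) $\nabla^2f$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

(3) For fixed $\eta_1,\eta_2>0$, every iteration reduces $f$ by at least $\min\{\eta_1(g_k^Td_k)^2/\|d_k\|^2,\ -\eta_2g_k^Td_k\}$.

(4) $\lambda_k=1$ whenever $\|x_k-x_*\|$ and $\|(B_k-H)d_k\|/\|d_k\|$ are small enough.

(5) The error $\delta_k=\|Z_k-\nabla^2f(x_k)U_k\|$ satisfies $\delta_k\le\mu_1/2$ and $\delta_k=O(\|g_{k-1}\|^2)$.

Conditions (1)-(4) are those of Byrd, Schnabel, and Shultz [1988], with the convexity of $\Omega$ made explicit. Condition (5) relaxes their requirement that $\delta_k=0$. It involves $g_{k-1}$, so the difference interval can be fixed before the line search.

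By (1) and (5), $S_k\succeq\frac12\mu_1I$, $\|K_k^{-1}\|\le2/\mu_1$, and $\|Z_k\|\le2\mu_2$. Define

$$W_k=B_k^{-1},\qquad C_k=U_kK_k^{-1}S_kK_k^{-T}U_k^T,\qquad \Phi_{k,j}=T_kT_{k-1}\cdots T_{j+1},\qquad\Phi_{k,k}=I.$$

The first identity below is the familiar projection form of the block BFGS update (see e.g. Gower and Richtárik [2017]), adapted to nonsymmetric $K_k$. The second is the purpose of our rule.

**Lemma 3.1.** Under (1), (3), and (5), each $B_k$ is positive definite, and

$$W_k=T_kW_{k-1}T_k^T+C_k\quad(k\ge1),\qquad \Phi_{k,k-m}=0\quad(k\ge m).\tag{3.1}$$

**Proof.** Suppose $B_{k-1}$ is positive definite. Then so is $\bar B$, since $s_{k-1}^Ty_{k-1}>0$. Drop the index $k$ from $U,Z,T,C$, and put $J=\bar B-\bar BU(U^T\bar BU)^{-1}U^T\bar B\succeq0$. From $TU=0$, $T^TZ=0$, and $U^TJ=0$ we obtain

$$T\bar B^{-1}T^TB_k=T\bar B^{-1}J=T,\qquad CB_k=I-T.$$

Thus the positive semidefinite matrix $B_k$ has the inverse $T\bar B^{-1}T^T+C$. This proves the first identity for version B. In version A, with $s=s_{k-1}$ and $y=y_{k-1}$,

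$$\bar B^{-1}=\Big(I-\frac{sy^T}{s^Ty}\Big)W_{k-1}\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$

Since $Ts=0$, we again have $T\bar B^{-1}T^T=TW_{k-1}T^T$. In other words, the multiple update overrides the step update.

Now let $\nu_j=\max\{0,\,n-q-(j-1)r\}$. We claim that for $1\le j\le k$, the range of $\Phi_{k,k-j}$ lies in the span of the first $\nu_j$ columns of $Q_k$. For $j=1$ this holds because the first $n-q$ columns span the range of $T_k$. The first $r$ columns of $T_{k+1}Q_k$ vanish, so its first $\nu_j$ columns lie in the span of the first $\nu_{j+1}$ columns of $Q_{k+1}$. Thus the claim passes from $(k,j)$ to $(k+1,j+1)$. By (2.1), $\nu_m=0$. □

For the local analysis we use *normalized variables*. Let $\omega=L/\mu_1^{3/2}$, or $\omega=1$ if (2) is not assumed. Replace $x$ by $\omega H^{1/2}x$ and $f$ by $\omega^2f$, and transform $U_k$ to $H^{1/2}U_k$, $Z_k$ to $H^{-1/2}Z_k$, and $W_k$ to $H^{1/2}W_kH^{1/2}$. Then (3.1) still holds and the Hessian at $x_*$ is $I$. Under (2), the Hessian has Lipschitz constant at most 1.

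In these variables let

$$e_k=x_k-x_*,\qquad\varepsilon_k=\|e_k\|,\qquad\gamma_k=\|T_ke_k\|,\qquad E_k=W_k-I.$$

Also let $\beta_k=(\|\nabla^2f(x_k)-H\|+\delta_k)/\mu_1$, computed in the original variables. Under (2), $\beta_k\le\varepsilon_k+\delta_k/\mu_1$.

**Lemma 3.2.** Assume (1), (3), and (5). Let $k\ge m$, and let $\beta_j\le1/(4m)$ for $k-m<j\le k$. Then

$$\|E_k\|\le32\sum_{j=k-m+1}^k\beta_j.\tag{3.2}$$

If in addition (2) holds, $\lambda_k=1$, and $\beta_{k+1}\le1/(4m)$, then for an absolute constant $c_0\ge1$,

$$\varepsilon_{k+1}\le c_0\Big(\varepsilon_k^2+\beta_k\varepsilon_k+\gamma_k\sum_{j=k-m+1}^{k-1}\beta_j\Big),\tag{3.3}$$

$$\gamma_{k+1}\le c_0\Big(\varepsilon_k^2+\beta_k\varepsilon_k+\gamma_k\sum_{j=k-m+2}^{k-1}\beta_j\Big).\tag{3.4}$$

**Proof.** Multiplying $U_j$ and $Z_j$ on the right by the same nonsingular matrix changes neither $T_j$ nor $C_j$. So in the normalized variables we may take $U_j$ orthonormal and $Z_j=U_j+F_j$, with $\|F_j\|\le\beta_j$. Put $P_j=I-U_jU_j^T$. Then

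$$T_j=P_j-U_jK_j^{-1}F_j^TP_j,\qquad C_j=\tfrac12U_j(K_j^{-1}+K_j^{-T})U_j^T,\qquad\|K_j^{-1}-I\|\le2\beta_j.$$

It follows that $\|T_j-P_j\|\le2\beta_j$, and that $D_j=C_j+T_jT_j^T-I$ has norm at most $8\beta_j$. A product of at most $m$ of these $T_j$ has norm at most $(1+1/(2m))^m<2$. By (3.1), $E_k=T_kE_{k-1}T_k^T+D_k$, and so

$$E_k=\sum_{j=k-m+1}^k\Phi_{k,j}D_j\Phi_{k,j}^T.$$

This gives (3.2), and in particular $\|E_k\|\le8$.

Under (2), $\|g_k-e_k\|\le\varepsilon_k^2/2$. A unit step therefore gives $e_{k+1}=-E_ke_k+O(\varepsilon_k^2)$ with an absolute constant, that is,

$$e_{k+1}=-D_ke_k-\sum_{j=k-m+1}^{k-1}\Phi_{k,j}D_j\Phi_{k-1,j}^T\,T_k^Te_k+O(\varepsilon_k^2).\tag{3.5}$$

Since $P_k$ is symmetric, $\|T_k^Te_k\|\le\gamma_k+4\beta_k\varepsilon_k$. As $\sum\beta_j\le1/4$, (3.3) follows.

For (3.4), multiply (3.5) by $T_{k+1}$. The term $j=k-m+1$ disappears because $\Phi_{k+1,k-m+1}=0$, and the other terms are bounded as before. □

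**Lemma 3.3.** Let Assumptions 3.1 (1)-(3) and (5) hold, and put $\theta=1/(3c_0m)$. Suppose that for some $k_0\ge m$,

$$\varepsilon_j\le\theta/20\quad(j\ge k_0-m),\qquad\beta_j\le\varepsilon_j+\varepsilon_{j-1}^{7/4}\quad(j>k_0-m),\qquad\lambda_j=1\quad(j\ge k_0).$$

Then $\varepsilon_k\le\theta\exp(-\tau_m^{\,k-k_0})$ for all $k\ge k_0$.

**Proof.** The hypotheses give $\beta_j\le1/(4m)$, so Lemma 3.2 applies for $k\ge k_0$. Take $b=\tau^{-k_0}$. We prove by induction that $\varepsilon_j\le\theta R_j$ for $k_0-m\le j\le k$, and that $\gamma_k\le\theta\sigma_k$.

For $k=k_0$ this follows from $R_j\ge\exp(-1)$, $\sigma_{k_0}\ge\exp(-2)$, and $\gamma_{k_0}\le2\varepsilon_{k_0}$. Suppose it holds for $k$. Since $\tau<7/4$, we have $\beta_j\le2\theta R_j$ for $k_0-m<j\le k$. By (3.3) and (2.2),

$$\varepsilon_{k+1}\le c_0\theta^2\big(3R_k^2+2(m-1)\sigma_kR_{k-m+1}\big)\le3c_0m\theta^2R_{k+1}=\theta R_{k+1}.$$

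In the same way, (3.4) and (2.2), together with (2.3) when $m\ge3$, give

$$\gamma_{k+1}\le c_0\theta^2\big(3R_k^2+2(m-2)\sigma_kR_{k-m+2}\big)\le\theta\sigma_{k+1}.\qquad□$$

**Theorem 3.1.** Consider either version of Algorithm 2.1, with $m$ given by (2.1).

(a) Under Assumptions 3.1 (1) and (3)-(5), $B_k\to H$ and $x_k\to x_*$ q-superlinearly.

(b) If (2) holds as well, then $\{x_k\}$ has r-order at least $\tau_m$.

**Proof.** In the original variables, (3.1) gives for $k\ge m$

$$W_k=\sum_{j=k-m+1}^k\Phi_{k,j}C_j\Phi_{k,j}^T,\qquad I=\sum_{j=k-m+1}^k\Phi_{k,j}(I-T_j),$$

where the second sum telescopes. All factors are bounded, so $\{W_k\}$ is bounded.

Transposing the second identity shows that $\|v\|\le(4\mu_2/\mu_1)\sum_j\|U_j^T\Phi_{k,j}^Tv\|$ for every $v$. The first identity shows that $v^TW_kv\ge\frac{\mu_1}{8\mu_2^2}\sum_j\|U_j^T\Phi_{k,j}^Tv\|^2$. Hence $\{B_k\}$ is bounded too.

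By (3), each iteration then reduces $f$ by at least a fixed multiple of $\|g_k\|^2$. Therefore $g_k\to0$, $x_k\to x_*$, and $\beta_k\to0$. By (3.2), $B_k\to H$, and by (4) the steplength is eventually one. Then $x_{k+1}-x_*=x_k-x_*-W_kg_k=o(\|x_k-x_*\|)$, which proves (a).

Under (2) we have $\beta_k\le\varepsilon_k+O(\varepsilon_{k-1}^2)$, so Lemma 3.3 applies once $k_0$ is large. This proves (b). □

### 3.2 When the Fast Convergence Begins

For an explicit bound we use the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\alpha_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\alpha_2g_k^Ts_k,\tag{3.6}$$

with $0<\alpha_1<1/2$ and $\alpha_1<\alpha_2<1$. Under (1) they imply (3).

**Theorem 3.2.** Let $\nabla^2f\succeq\mu_1I$ be Lipschitz continuous with constant $L$ on $\mathbf R^n$, where $\mu_1,L>0$. Run either version of Algorithm 2.1 with exact products and steps satisfying (3.6), taking $\lambda_k=1$ whenever it satisfies (3.6). Put $\Delta_k=L^2(f(x_k)-f(x_*))/\mu_1^3$. There is an index $k_0\le C(m+m^2\Delta_0)$, where $C$ depends only on $\alpha_1$ and $\alpha_2$, such that

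$$\|x_k-x_*\|\le\frac{\mu_1}{L}\exp(-\tau_m^{\,k-k_0})\qquad(k\ge k_0).$$

**Proof.** The level set is compact and convex, so (1) holds for some $\mu_2$. Say that two matrices are *within a factor* $c$ if each is $\preceq c$ times the other. The Hessians at $x$ and $x'$ are within a factor $1+L\|x-x'\|/\mu_1$. Write $G_j=\nabla^2f(x_j)$ and $t_j=L\|s_j\|/\mu_1$.

Uniform convexity and descent give $-g_j^Ts_j\ge\mu_1\|s_j\|^2/2$. Hence $\Delta_j-\Delta_{j+1}\ge\alpha_1t_j^2/2$, and $\sum t_j^2\le2\Delta_0/\alpha_1$. Call $k\ge m$ *regular* if $t_{k-m+1}+\dots+t_k\le1$. Otherwise the squares of these $m$ numbers sum to more than $1/m$. Each $t_j$ occurs in at most $m$ such sums, so at most $2m^2\Delta_0/\alpha_1$ indices $k\ge m$ are not regular.

Let $k$ be regular. The map $X\mapsto T_jXT_j^T+C_j$ preserves order and fixes $G_j^{-1}$. Since $C_j\succeq0$, it preserves the property of being within a factor $c\ge1$ of $G_j^{-1}$. By (3.1), applying these maps for $j=k-m+1,\dots,k$ yields $W_k$ from any starting matrix. Starting from $G_{k-m+1}^{-1}$, we find that $W_k$ is within a factor $\prod_{j=k-m+1}^{k-1}(1+t_j)<3$ of $G_k^{-1}$. Therefore

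$$(1-\alpha_2)(-g_k^Ts_k)\le y_k^Ts_k\le2s_k^TG_ks_k\le6s_k^TB_ks_k=6\lambda_k(-g_k^Ts_k).$$

Thus $\lambda_k\ge(1-\alpha_2)/6$, and $f$ decreases by at least $c'g_k^TG_k^{-1}g_k$, where $c'=\alpha_1(1-\alpha_2)/18$.

Let $\bar G$ be the mean Hessian between $x_*$ and $x_k$. Since $L\|x_k-x_*\|/\mu_1\le\sqrt{2\Delta_k}$,

$$f(x_k)-f(x_*)\le g_k^T(x_k-x_*)=g_k^T\bar G^{-1}g_k\le(1+\sqrt{2\Delta_0})\,g_k^TG_k^{-1}g_k.$$

So a regular iteration multiplies $\Delta_k$ by at most $1-c'/(1+\sqrt{2\Delta_0})$.

Fix $\zeta\in(0,1/8)$. We have shown that $\Delta_k\le\zeta^2/m^2$ once

$$k\ge m+1+\frac{2m^2\Delta_0}{\alpha_1}+\frac{1+\sqrt{2\Delta_0}}{c'}\ln\Big(1+\frac{m^2\Delta_0}{\zeta^2}\Big).$$

This number is $O(m+m^2\Delta_0)$, with a constant depending on $\alpha_1,\alpha_2,\zeta$. From then on, Taylor's theorem gives $\varepsilon_k^2\le2(1+\sqrt{2\Delta_k})\Delta_k$, so $\beta_k\le\varepsilon_k\le2\zeta/m$. After $m$ more iterations, (3.2) gives $\|E_k\|\le64\zeta$.

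In the normalized variables, the Hessian between $x_k$ and $x_k+d_k$ is now $I+O(\zeta)$. Hence the quantities

$$g_k^Td_k,\qquad f(x_k+d_k)-f(x_k),\qquad\nabla f(x_k+d_k)^Td_k$$

equal $\|g_k\|^2$ times $-1+O(\zeta)$, $-\frac12+O(\zeta)$, and $O(\zeta)$, respectively, with absolute constants. Choose $\zeta$, depending only on $\alpha_1$ and $\alpha_2$, so small that the unit step satisfies (3.6) and $2\zeta\le1/(60c_0)$. Lemma 3.3 and the inequality $L\|x_k-x_*\|/\mu_1\le\varepsilon_k$ complete the proof. □

The bound on $k_0$ involves neither $B_0$ nor $\mu_2$, and it involves $n$ only through $m$. For $q=1$, version B has order at least $\tau_n>\psi_n$ using one Hessian-vector product per iteration. This improves on the order of Kumada, Marumo, and Takeda [2026], and needs no eigenvalue computation. Their starting index is $O(n+\mu_2/\mu_1)$ up to logarithmic factors, and neither starting index dominates the other.

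## 4. The Best Order That a Deterministic Method Can Guarantee

### 4.1 A Limit on the Order

Fix $0<\mu_1<\mu_2$ and $L>0$. Let $\mathcal F$ be the class of functions on $\mathbf R^n$ whose Hessian lies between $\mu_1I$ and $\mu_2I$ and has Lipschitz constant at most $L$.

A *$q$-direction method* proceeds in rounds $k=0,1,\dots$. In round $k$ it names an affine subspace $A_k$ of dimension at most $q$ and a set $X_k$ of at most $N$ points, where $N$ is fixed but arbitrary. At each $x\in X_k\cap A_k$ it is told $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)u$ for all $u$ parallel to $A_k$. Any other points of $X_k$ serve as estimates of $x_*$. Its choices are arbitrary deterministic functions of $\mu_1,\mu_2,L$, and the earlier answers.

This covers Algorithm 2.1, with one round per trial point. It also covers every deterministic method that evaluates $q+1$ function values and gradients per round.

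The next proof alters $f$ without changing the answers already given, in the manner of Brent, Winograd, and Wolfe [1973] and Nemirovsky and Yudin [1983]. It controls two distances, which correspond to $\varepsilon_k$ and $\gamma_k$.

**Theorem 4.1.** Let $0\le q\le n-1$ and $m=\lfloor n/(q+1)\rfloor+1$. For every $q$-direction method there are $f\in\mathcal F$ and $b,c>0$ such that

$$\operatorname{dist}(x_*,X_k)\ge c\exp(-b\tau_m^{\,k})\qquad\text{for all }k\ge0.$$

**Proof.** Rescaling $f$ and $x$ turns one $q$-direction method into another. So it suffices, for a given $\zeta\in(0,1/10]$, to construct $f$ with $\|\nabla^2f-I\|\le\zeta$ and a Hessian Lipschitz constant that depends only on $N$.

*Perturbations.* Let $c_1=4^{N+1}$. Fix a smooth radial function $\chi$ equal to 1 for $\|x\|\le\frac12$ and to 0 for $\|x\|\ge1$. A *bump* with center $\xi$ and radius $\rho\le1$ is a function $\chi((x-\xi)/\rho)\,p(x)$, where $p$ is a polynomial of degree at most two with

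$$|p(\xi)|\le c_1\rho^3,\qquad\|\nabla p(\xi)\|\le c_1\rho^2,\qquad\|\nabla^2p\|\le c_1\rho.\tag{4.1}$$

For some $c_2$ depending only on $N$, a bump and its first two derivatives are bounded by $c_2\rho$. Its third derivative is bounded by $c_2$, and vanishes unless $\rho/2\le\|x-\xi\|\le\rho$.

Since $1<a<\tau$, we can take $b$ so large that for all $j\ge-m$,

$$\sum_{i>j}2c_1R_i\le\sigma_j\le\frac{R_j}{10},\qquad R_j\le\frac1{20},\qquad2c_2\sum_{i\ge-m}R_i\le\zeta.\tag{4.2}$$

We start from $\frac12\|x\|^2$ and add at most two bumps of each radius $R_j$, $j\ge-m$. Each is centered at the current minimizer $\xi$. All Hessians then stay within $\zeta$ of $I$. Using the mean Hessian between $\xi$ and the new minimizer $\xi'$, we obtain

$$\|\xi'-\xi+\nabla p(\xi)\|\le\|\nabla p(\xi)\|/9.\tag{4.3}$$

A bump changes no answer of round $j$ if its support misses $X_j\cap A_j$. The same is true if $p$ is a product of two affine functions that both vanish on $A_j$. In that case the bump and its gradient vanish on $A_j$, and its Hessian there annihilates the directions parallel to $A_j$.

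*The induction.* The affine hull of $A_{k-m+2},\dots,A_k$, omitting negative indices, has dimension at most $(m-1)(q+1)-1\le n-1$. Choose a hyperplane $\Lambda_k$ containing it. Let $\ell_k$ be an affine function that vanishes on $\Lambda_k$ and has a unit gradient $w_k$. For $\Lambda_{-1}$ take any hyperplane at distance $2\sigma_{-1}$ from $\xi_{-1}=0$.

Stage $k$ takes place after the method names $A_k$ and $X_k$, and before it is answered. The stage will preserve all earlier answers, move the minimizer a total distance of at most $2c_1R_k$, and end at a minimizer $\xi_k$ with

$$\operatorname{dist}(\xi_k,X_k)\ge3R_k,\qquad|\ell_k(\xi_k)|\ge2\sigma_k.\tag{4.4}$$

By (4.2), every later minimizer $\xi$, including the intermediate ones, then satisfies

$$\operatorname{dist}(\xi,X_k)\ge2R_k,\qquad|\ell_k(\xi)|\ge\sigma_k.\tag{4.5}$$

*First part of stage $k$.* Let $\xi=\xi_{k-1}$, $\rho=R_{k-m}$, and $h=\ell_{k-1}(\xi)$, so that $|h|\ge\sigma_{k-1}$. For $t=4^iR_k$, $i=1,\dots,N+1$, consider

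$$p=\frac{t\,\ell_{k-1}^2}{2h}\quad\text{if }|h|\le\rho,\qquad p(x)=t\,w_{k-1}^T(x-\xi)\quad\text{if }|h|>\rho.$$

By (2.2), $t\le c_1\sigma_{k-1}\rho$. Since $\sigma_{k-1}\le\min\{|h|,\rho\}$, (4.1) holds.

By (4.5), the support misses $X_j$ for $j\le k-m$. For $k-m<j<k$ we have $A_j\subset\Lambda_{k-1}$, and either $p$ is a multiple of $\ell_{k-1}^2$ or the support misses $\Lambda_{k-1}$. So all earlier answers are preserved.

In both cases $\nabla p(\xi)=tw_{k-1}$, so by (4.3) the minimizer moves a distance between $8t/9$ and $10t/9$. The $N+1$ candidate minimizers are therefore more than $8R_k$ apart. One of them is at distance at least $4R_k$ from $X_k$, and we add the corresponding bump.

*Second part of stage $k$.* Let $\xi$ be the new minimizer. If $|\ell_k(\xi)|\ge2\sigma_k$, the stage is complete. Otherwise let $\rho=R_{k-m+1}$ and $h=\ell_{k-1}(\xi)$, so that again $|h|\ge\sigma_{k-1}$. Add the bump with

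$$p=8\sigma_k\ell_k\quad\text{if }m=2,\qquad p=8\sigma_k\,\ell_{k-1}\ell_k/h\quad\text{if }m\ge3.$$

If $m=2$, then $\sigma_k=\rho^2$. If $m\ge3$, then $\sigma_k=\sigma_{k-1}\rho\le\rho^2$, and $|\ell_k(\xi)/h|\le2\rho\le1/10$. In both cases

$$|p(\xi)|\le16\sigma_k^2,\qquad\|\nabla p(\xi)-8\sigma_kw_k\|\le0.8\,\sigma_k,\qquad\|\nabla^2p\|\le16\rho,$$

so (4.1) holds. The support misses $X_j$ for $j\le k-m+1$. For $k-m+1<j<k$, both $\ell_{k-1}$ and $\ell_k$ vanish on $A_j$. Again all earlier answers are preserved.

By (4.3), the displacement of the minimizer is within $2\sigma_k$ of $-8\sigma_kw_k$. Its length is thus at most $10\sigma_k\le R_k$, and it makes $|\ell_k|\ge4\sigma_k$. This proves (4.4) and the bound on the total movement.

*The limit.* The sum of the bumps converges uniformly, together with its first two derivatives. The limit function $f$ therefore gives exactly the answers that the method received. Its minimizer is $x_*=\lim\xi_k$, and $\operatorname{dist}(x_*,X_k)\ge2R_k$.

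A bump of radius $R_j$ is added in a stage later than $j$, so by (4.2) its center is within $R_j/10$ of $x_*$. Its third derivative vanishes unless $0.4R_j\le\|x-x_*\|\le1.1R_j$. These shells are disjoint for different $j$. Every partial sum thus has third derivative bounded by $2c_2$, and $\nabla^2f$ has Lipschitz constant at most $2c_2$. □

### 4.2 Using the Step as One More Direction

Theorem 4.1 allows for $q+1$ new directions per round, because the step supplies one. Algorithm 2.1 gains nothing from the step, and this matters when $q$ is small compared with $\sqrt n$.

The following method, which is of theoretical interest only, recovers that direction. It displaces each iterate slightly so that the secant direction stays independent of the others. It then symmetrizes the data in favor of the more recent pairs, an idea used by Schnabel [1983].

**Theorem 4.2.** Let $q\ge1$, $n\ge2q+1$, and $m=\lceil(n+3)/(q+1)\rceil$. There is a $q$-direction method, using one point per round and the constants $\mu_1,\mu_2,L$, that has r-order at least $\tau_m$ on every $f\in\mathcal F$.

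**Proof.** Here $m\ge3$. Let $\theta>0$ be small, and choose $b$ so that $R_{-m}\le\theta$. All constants in $O(\cdot)$ below depend only on $n$.

The method first takes gradient steps until the gradient is small enough, reaching a point $\hat x_0$. It then spends $\lceil n/q\rceil$ rounds evaluating $\nabla^2f(\hat x_0)$. After a linear change of variables and a scaling of $f$, we may assume that $\nabla^2f(\hat x_0)=I$, that the Lipschitz constant is at most $\theta$, and that $\|\hat x_0-x_*\|\le\theta\sigma_0$. We renumber the rounds from here, and write $e_k=x_k-x_*$ and $H=\nabla^2f(x_*)$. Note that $\|H-I\|\le\theta R_0$.

Define $\operatorname{age}(i)=0$ for $i\le q$, and $\operatorname{age}(i)=\lfloor(i+1)/(q+1)\rfloor$ for $i>q$. This function is nondecreasing. Since $n\le m(q+1)-3$,

$$\operatorname{age}(n-q)\le m-2,\qquad\operatorname{age}(n)\le m-1.\tag{4.6}$$

After round $k$ the method holds a unit vector $w_k$ and a list of pairs $(v_i,z_i)$, $i=1,\dots,n$, with $\|v_i\|=1$. The first $q$ pairs form the columns of $U_k$ and $Z_k$, and $U_k$ is orthonormal. Let $P_k=I-U_kU_k^T$ and $V_k=\operatorname{span}(v_1,\dots,v_{n-q})$. We maintain four properties:

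(i) $|v_i^Tv_j|\le1/(2n)$ for $i\ne j$.

(ii) $\|z_i-Hv_i\|\le24\theta R_{k-\operatorname{age}(i)}$, and $\|Z_k-HU_k\|\le2\theta R_k$.

(iii) $\|e_k\|\le2R_k$, and $P_ke_k=\sigma_k(w_k+O(\theta))$.

(iv) $w_k^Tv_i=O(\theta)$ for $i<n-q$, and $\operatorname{dist}(w_k,V_k)=O(\theta)$.

They hold for $k=0$ if $v_i=z_i$ are the coordinate vectors, $w_0=v_{n-q}$, and $x_0=\hat x_0+\sigma_0w_0$.

*The step.* Define a symmetric matrix $B$ by $v_i^TBv_j=z_i^Tv_j$ for $i\le j$, and let $E=B-H$. By (ii) and symmetry, $|v_j^TEv_i|\le24\theta R_{k-\operatorname{age}(i)}$ for all $i,j$. By (i), the Gram matrix of the $v_i$ has its eigenvalues in $[\frac12,\frac32]$. Hence

$$\|Ev_i\|=O(\theta R_{k-\operatorname{age}(i)}),\qquad B=I+O(\theta).\tag{4.7}$$

Put $\hat x=x_k-B^{-1}g_k$ and $\hat e=\hat x-x_*$. Since $\|EU_k\|=O(\theta R_k)$,

$$B\hat e=Ee_k+O(\theta R_k^2)=EP_ke_k+O(\theta R_k^2).$$

For small $\theta$ we have $\|P_ke_k\|\le2\sigma_k$. So (4.6), (4.7), and Lemma 2.1 give $\|\hat e\|=O(\theta R_{k+1})$. For a unit vector $v\in V_k$ they give

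$$(Bv)^T\hat e=(Ev)^TP_ke_k+O(\theta R_k^2)=O(\theta\sigma_{k+1}).$$

Let $U_{k+1}$ be an orthonormal basis of $(BV_k)^\perp$. Then $\|P_{k+1}\hat e\|=O(\theta\sigma_{k+1})$.

*The displacement.* Consider the provisional list of $n$ unit vectors

$$\text{the columns of }U_{k+1},\quad v_1,\dots,v_q,\quad w_k,\quad v_{q+1},\dots,v_{n-q-1}.\tag{4.8}$$

The inner products among the retained $v_i$ are unchanged. All other inner products of distinct members are $O(\theta)$, by (iv) and $B=I+O(\theta)$. So (4.8) satisfies (i) for small $\theta$.

Let $w_{k+1}$ be the $(n-q)$th vector obtained by applying Gram-Schmidt to (4.8). It is orthogonal to $U_{k+1}$, because $n-q>q$. Hence $x_{k+1}=\hat x+\sigma_{k+1}w_{k+1}$ satisfies (iii). Round $k+1$ evaluates $g_{k+1}$ and $Z_{k+1}=\nabla^2f(x_{k+1})U_{k+1}$, and $\|Z_{k+1}-HU_{k+1}\|\le2\theta R_{k+1}$.

*The secant pair.* Let $s=x_k-x_{k+1}$, and put

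$$v=\frac{P_ks}{\|P_ks\|},\qquad z=\frac{g_k-g_{k+1}-Z_kU_k^Ts}{\|P_ks\|}.$$

Since $\|e_{k+1}\|\le2R_{k+1}\le2\theta\sigma_k$, property (iii) gives $v=w_k+O(\theta)$ and $\|P_ks\|\ge\sigma_k/2$. Also,

$$\|g_k-g_{k+1}-Hs\|\le4\theta R_k^2,\qquad\|(Z_k-HU_k)U_k^Ts\|\le8\theta R_k^2.$$

By (2.3), $\|z-Hv\|\le24\theta R_k^2/\sigma_k\le24\theta R_{k-1}$.

The new list is (4.8) with $w_k$ replaced by $v$, each vector keeping its partner. The pair $(v,z)$ is in position $2q+1$, which has age 2, and the age of each retained pair has risen by one. This proves (ii). The new list differs from (4.8) only by $O(\theta)$ in one vector, and the inner products of that vector with the others are $O(\theta)$. This proves (i), and, with the definition of $w_{k+1}$, also (iv).

The constants do not grow with $k$. The new constant in (iii) was derived only from (i), (ii), $\|e_k\|\le2R_k$, and $\|P_ke_k\|\le2\sigma_k$. The new constants in (iv) depend only on that constant and on (i). So one small $\theta$ serves for all $k$, and (iii) proves the theorem. □

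### 4.3 The Optimal Order

Let $\tau^*(n,q)$ be the supremum of the r-orders of $\operatorname{dist}(x_*,X_k)$ that a $q$-direction method can guarantee on $\mathcal F$. In Algorithm 2.1 we now use a finite Wolfe line search that tries the unit step first. By the proof of Theorem 3.2, each iteration then eventually takes one round.

**Corollary 4.1.** Let $1\le q\le n-1$ and $m=\lfloor n/(q+1)\rfloor+1$.

(a) If $q\ge n/2$, then $\tau^*(n,q)=\sqrt3$, and version B attains it.

(b) Always $\tau_{m+1}\le\tau^*(n,q)\le\tau_m$. If $q+1$ divides neither $n+1$ nor $n+2$, then $\tau^*(n,q)=\tau_m$.

(c) Version A attains $\tau^*(n,q)=\tau_m$ whenever $n\le m(q-1)+1$. For a given $n$, this holds for all but at most $3\sqrt n+1$ values of $q$.

(d) For every $q\ge2$, version A guarantees a higher order than any deterministic method that evaluates one function value and gradient per round.

**Proof.** Part (a) follows from Theorems 3.1 and 4.1, and it proves (b) for $n\le2q$. For $n>2q$ use Theorems 4.1 and 4.2. The index $\lceil(n+3)/(q+1)\rceil$ equals $m$ unless $q+1$ divides $n+1$ or $n+2$, and then it equals $m+1$.

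The condition in (c) says that the index (2.1) is at most $m$, so Theorems 3.1 and 4.1 agree. For $q\ge2$ it fails only if $n/(q+1)<m<(n-1)/(q-1)$, that is,

$$n/m-1<q<(n-1)/m+1.$$

Each value of $m$ admits at most two such $q$. If $q>\sqrt n+1$, failure also forces $m<\sqrt n$. This gives the count.

For (d), Theorem 4.1 with no extra directions limits the order to $\tau_{n+1}$, while the index (2.1) is at most $n-1$. □

Part (d) applies to the ordinary BFGS method. With suitable directions, therefore, the additional updates do improve its worst-case order.

## 5. Summary and Open Questions

With the directions of Algorithm 2.1, the superlinear convergence theorem of Byrd, Schnabel, and Shultz [1988] for multiple updates strengthens to r-order $\tau_m$. Small finite difference errors are allowed, and superlinear convergence itself needs no Lipschitz condition. For all but $O(\sqrt n)$ values of $q$, this order is the best that a deterministic method can guarantee. In particular, evaluating half of the Hessian gives order $\sqrt3$, and further products do not raise the worst-case order until $q=n$, where Newton's method has order 2.

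Several questions remain. When $q<n/2$ and $q+1$ divides $n+1$ or $n+2$, we have only placed $\tau^*$ between $\tau_{m+1}$ and $\tau_m$. This includes $q=1$ for all $n\ge3$. Theorem 4.1 does not cover randomized methods or functions with more derivatives. Our orders depend on the rule for the directions, and we make no claim about cyclic coordinate directions. We have also not tested Algorithm 2.1 in finite precision, where the dependence test and the difference interval will need care.
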